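# Minimax and adaptive estimation of a quadratic functional on a random crossed design

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the estimation of $\int_{[0,1]^d}f^2$ when $N$ independent uniform levels are drawn on each axis and the regression function $f$ is observed at all $N^d$ combinations. The noise is a sum of independent, stationary, short-memory effects of unknown law, each indexed by at least $k$ axes. Over bounded functions in a ball of $B^s_{2,\infty}$, we prove that the minimax mean absolute error is of order $N^{-\rho}$, where
$$\rho=\min\Big\{4s,\ \frac{2s(k+1)}{4s+1},\ s+\frac12,\ \frac k2\Big\}.$$
For $d=2$, i.i.d. errors of unknown variance and every $s<1/2$, this is polynomially faster than what $N^2$ independent uniform design points allow. For Gaussian noise, adaptation to $s$ over a bounded range is free when $k\ge3$. When $k\le 2$ it has a logarithmic cost on an explicit interval of values of $s$, and we determine this cost exactly.

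**Key words:** Quadratic functional estimation, Crossed design, Row and column effects, Minimax rates, Adaptation.

## 1. Introduction

Let $1\le k\le d$ be integers, $[N]=\{1,\dots,N\}$, and let $f:[0,1]^d\to\mathbb R$ be an unknown function. We observe independent uniform *levels* $U_{a,i}\in[0,1]$, $a\in[d]$, $i\in[N]$, and the $n=N^d$ responses
$$Y_{\mathbf i}=f(U_{1,i_1},\dots,U_{d,i_d})+\sum_{A\subset[d],\ |A|\ge k}\xi^A_{\mathbf i_A},\qquad \mathbf i\in[N]^d,\tag{1.1}$$
where $\mathbf i_A=(i_a)_{a\in A}$. The $\xi^A$ are centered random *effects* of unknown law, some of which may vanish. Thus $k=1$ allows row and column effects, while $k=d$ covers i.i.d. errors. The quantity to be estimated is
$$Q_f=\int_{[0,1]^d}f^2(\mathbf x)\,d\mathbf x .$$

The model is suggested by Chesneau, Kachour and Navarro [5]. Their theory for regression concerns a random design of known density and a mixing sequence of observations. Their two-dimensional simulation is of another kind: the design is a regular grid, and the noise is an AR(1) row effect plus an AR(1) column effect. A whole row then shares one design coordinate and one noise term. We keep this crossed structure, draw the levels at random as in their theory, and ask how well $Q_f$ can be estimated.

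For independent observations the problem is classical. The rate is typically $n^{-1/2}+n^{-4s/(4s+d)}$, see [2], [12] and [15], and adaptation to $s$ has a logarithmic cost below the elbow $s=d/4$, see [8]. In regression, the problem is tied to the estimation of the noise variance, studied on regular grids in [4] and for i.i.d. designs in [15] and [18]. The closest result to ours is that of [18], whose univariate rate for a constant variance is our rate for $d=k=1$. For crossed data, variance components in parametric models are treated in [9]. The estimation of $f$ itself is studied in [11] for dyadic data and in [6] under a noise common to repeated measurements. We know of no minimax result for a nonlinear functional in (1.1).

We determine the minimax rate for all $d$, $k$ and $s$. Crossing has two opposite consequences. It hampers integration, since each axis has only $N$ levels. It helps to separate $f$ from the noise, since two close levels produce $N^{d-1}$ close pairs of design points. For $k=2$ this gives four regimes, and for rough functions the crossed design can be better than an independent one. For Gaussian noise we also find the exact cost of adaptation, which vanishes when $k\ge3$.

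The ingredients have known origins: integration with control variates [1], including from i.i.d. points [13], pseudo-residuals [10], close pairs [15], [18], Lepski's method [14], and constrained risk arguments [3], [8].

Section 2 gives the assumptions. The estimator and the two theorems are in Section 3, applications are in Section 4, and the proofs are in Section 5.

## 2. Preliminaries

### 2.1. Function space

For $s,M>0$, let $\mathcal F^s(M)$ be the set of Borel functions on $[0,1]^d$ with $\sup|f|\le M$ and $\|f\|_{B^s_{2,\infty}}\le M$. Up to constants, and for regular enough wavelets, this is the class used for regression in [5].

Fix an integer $r\ge2$. Let $\Pi_j$ be the orthogonal projection of $\mathbb L_2([0,1])$ onto the functions that are polynomial of degree less than $r$ on each dyadic interval of length $2^{-j}$. Let $\Pi_{a,j}$ be this projection acting on the variable $x_a$.

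We use three standard facts, see [7] and [17]. The space $B^s_{2,\infty}\cap\mathbb L_\infty$ is an algebra, and for $f\in\mathcal F^s(M)$ with $s<r$,
$$\|f-\Pi_{a,j}f\|_2+\|f^2-\Pi_{a,j}(f^2)\|_2\le C2^{-js}.\tag{2.1}$$
If $s<1$, then for $t>0$,
$$\int_{x_a\le 1-t}\big(f(\mathbf x+t\mathbf e_a)-f(\mathbf x)\big)^2d\mathbf x\le Ct^{2s}.\tag{2.2}$$
Finally, for an integer $\nu>s$, a function $g$ in the Sobolev space $W_2^\nu$ and $0<h\le1$,
$$\|g\|_{B^s_{2,\infty}}\le C\big(h^{-s}\|g\|_2+h^{\nu-s}\|g\|_{W^\nu_2}\big).\tag{2.3}$$

### 2.2. Noise

The arrays $\xi^A=(\xi^A_{\mathbf t})_{\mathbf t\in\mathbb Z^A}$ are centered and strictly stationary, have finite fourth moments, and are independent of each other and of the levels. Write $\gamma_A(\mathbf t)=\mathrm E(\xi^A_{\mathbf 0}\xi^A_{\mathbf t})$. The class $\mathcal N_k(M)$ consists of the noise laws such that, for every $A$,
$$\sum_{\mathbf t}|\gamma_A(\mathbf t)|\le M,\qquad \sup_{\mathbf t\neq\mathbf 0}|\mathbf t|_\infty^{k/2}|\gamma_A(\mathbf t)|\le M,\qquad \sum_{\mathbf t_1,\mathbf t_2,\mathbf t_3}\big|\mathrm{cum}(\xi^A_{\mathbf 0},\xi^A_{\mathbf t_1},\xi^A_{\mathbf t_2},\xi^A_{\mathbf t_3})\big|\le M.\tag{2.4}$$
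For $M$ large enough, these conditions hold for i.i.d. arrays with a fourth moment and for stationary Gaussian AR(1) sequences. We denote by $\mathcal G_k(M)$ the Gaussian members of $\mathcal N_k(M)$. The total noise variance $\sigma^2=\sum_A\gamma_A(\mathbf 0)$ is unknown.

## 3. Estimator and results

### 3.1. Estimator

We estimate $Q_f+\sigma^2$ by a quadrature of the squared responses, and subtract an estimator of $\sigma^2$.

The first two constructions are carried out on each axis separately, and we write $U_1,\dots,U_N$ for its levels. Put $J=\lfloor\log_2N\rfloor$. For a dyadic interval $I$, let $I^1,\dots,I^{2r}$ be its $2r$ consecutive parts of equal length.

**Quadrature weights.** Let $N_0=\lfloor N/2\rfloor$. Call $I$ *usable* if each of $I^1,I^3,\dots,I^{2r-1}$ contains one of $U_1,\dots,U_{N_0}$. Its $r$ *nodes* are the levels of smallest index in these parts.

For $x\in[0,1]$, let $I(x)$ be the smallest usable dyadic interval of length at least $2^{-J}$ that contains $x$. For a function $G$, let $\mathcal RG(x)$ be the value at $x$ of the polynomial of degree less than $r$ that interpolates $G$ at the nodes of $I(x)$. If $I(x)$ does not exist, set $\mathcal RG(x)=G(U_1)$. The weights $w=(w_1,\dots,w_N)$ are defined by
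$$\hat\mu G=\sum_{i=1}^Nw_iG(U_i)=\int_0^1\mathcal RG+\frac1{N-N_0}\sum_{i>N_0}(G-\mathcal RG)(U_i).\tag{3.1}$$

**Contrasts.** Let $q=\lfloor N/(2r+2)\rfloor$ and $B_l=\{2lq+1,\dots,(2l+1)q\}$ for $0\le l\le r$. Indices in different blocks $B_l$ are more than $q$ apart, which will neutralize the serial dependence.

A *cell* is a dyadic interval of length $2^{-J}$. Call a cell $I$ *full* if $I^1$ contains a level with index in $B_0$ and, for each $1\le l\le r$, the part $I^{2l-1}$ contains a level with index in $B_l$. Let $x_0,\dots,x_r$ be the levels of smallest index with these properties. The *width* of the cell is $\delta_I=|x_0-x_1|$.

Let $L_1,\dots,L_r$ be the Lagrange basis for $x_1,\dots,x_r$. The *contrast* $c_I\in\mathbb R^N$ is the coefficient vector of the functional
$$G\mapsto G(x_0)-\sum_{l=1}^rL_l(x_0)G(x_l),\tag{3.2}$$
divided by its Euclidean norm. It annihilates polynomials of degree less than $r$. Contrasts of different cells have disjoint supports.

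Each cell is full with probability bounded away from zero. We can therefore fix $c_r>0$ such that the mean number of full cells is at least $4c_rN$ for large $N$. Let $m_*$ be the largest power of two not exceeding $c_rN$, and let $\Omega_N$ be the event that every axis has at least $2m_*$ full cells. Moving one level changes the number of full cells by at most one, so the bounded differences inequality gives $\mathrm P(\Omega_N^c)\le Ce^{-cN}$.

On $\Omega_N$, for $m\in\{1,2,4,\dots,m_*\}$, divide the first $2m_*$ full cells into $m$ consecutive groups of equal size. In each group, keep the cell of smallest width. Set
$$R_m=\frac1m\sum_{I\text{ kept}}c_Ic_I^\top .$$

**The estimator.** Let $w_a$ and $R_{a,m}$ be these objects for axis $a$, and let $S=q^{-2}\mathbf 1_{B_0}\mathbf 1_{B_1}^\top$. Viewing $Y$ as an element of $(\mathbb R^N)^{\otimes d}$, define
$$H_0=\bigotimes_{a=1}^d\mathrm{diag}(w_a),\qquad H_{a,m}=S^{\otimes(a-1)}\otimes R_{a,m}\otimes(\mathrm{Id}/N)^{\otimes(d-a)},$$
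$$\hat T=\langle Y,H_0Y\rangle,\qquad \hat V_m=\sum_{a=1}^d\langle Y,H_{a,m}Y\rangle,\qquad \hat Q_m=(\hat T-\hat V_m)\mathbf 1_{\Omega_N}.\tag{3.3}$$
The $a$-th term of $\hat V_m$ estimates the total variance of the effects $\xi^A$ with $\min A=a$.

**Adaptive version.** For a constant $K>0$, put
$$v_m=(mN^{k-1})^{-1/2},\qquad \lambda_m=\ln(2m_*/m),\qquad t_m=K\big(v_m\sqrt{\lambda_m}+v_m^2\lambda_m\big).$$
Start from $\tilde V_{m_*}=\hat V_{m_*}$. For $m=m_*/2,\dots,2,1$, let $\tilde V_m$ be the point of $[\hat V_m-t_m,\hat V_m+t_m]$ closest to $\tilde V_{2m}$. Set
$$\tilde Q=(\hat T-\tilde V_1)\mathbf 1_{\Omega_N}.\tag{3.4}$$

### 3.2. Results

Let
$$\rho(s)=\min\Big\{4s,\ \frac{2s(k+1)}{4s+1},\ s+\frac12,\ \frac k2\Big\},\qquad s_k=\min\Big\{\frac12,\frac k4\Big\}.$$

**Theorem 1.** *Consider the model (1.1) with $1\le k\le d$, and let $s,M>0$. There exist $c,C>0$ such that, for $N$ large enough,*
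$$cN^{-\rho(s)}\le\inf_{\hat Q}\ \sup_{\mathcal F^s(M)\times\mathcal N_k(M)}\mathrm E|\hat Q-Q_f|\le CN^{-\rho(s)}.$$
*The upper bound is attained by (3.3) with $r>s$, taking $m=m_*$ if $s\ge s_k$ and $m\asymp\max\{1,N^{2-(k+1)/(4s+1)}\}$ otherwise. The lower bound already holds when the noise is a single effect indexed by $k$ axes, with i.i.d. Gaussian entries of unknown variance.*

The exponent does not depend on $d$. Explicitly:

| | exponent $\rho(s)$ |
|---|---|
| $k=1$ | $4s/(4s+1)$ for $s\le\frac14$; then $\frac12$ |
| $k=2$ | $4s$ for $s\le\frac18$; $6s/(4s+1)$ on $[\frac18,\frac14]$; $s+\frac12$ on $[\frac14,\frac12]$; then $1$ |
| $k\ge3$ | $4s$ for $s\le\frac16$; $s+\frac12$ on $[\frac16,\frac{k-1}2]$; then $\frac k2$ |

**Remark 1.** Each of the four terms has its own source.

- The term $N^{-k/2}$ is the parametric rate for an effect with $N^k$ values.
- The term $N^{-s-1/2}$ is the error of integration from $N$ random levels.
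- The term $N^{-2s(k+1)/(4s+1)}$ balances bias and variance when $\sigma^2$ is estimated from close levels.
- The term $N^{-4s}$ arises because the closest levels are about $N^{-2}$ apart. Oscillations of $f$ at a finer scale can imitate the noise exactly.

For the second theorem, define
$$\mathcal S_1=(0,\tfrac14),\qquad\mathcal S_2=[\tfrac18,\tfrac14],\qquad\mathcal S_k=\emptyset\ \text{ for }k\ge3,$$
$$\psi_N(s)=\begin{cases}N^{-\rho(s)}(\ln N)^{2s/(4s+1)}&\text{if }s\in\mathcal S_k,\\ N^{-\rho(s)}&\text{otherwise.}\end{cases}$$

**Theorem 2.** *Consider the model (1.1) with Gaussian noise.*

*(i) Let $K$ be large enough, depending only on $d,k,r,M$. For every $s\in(0,r)$ there exists $C>0$ such that, for $N$ large enough, the estimator (3.4) satisfies*
$$\sup_{\mathcal F^s(M)\times\mathcal G_k(M)}\mathrm E|\tilde Q-Q_f|\le C\psi_N(s).$$

*(ii) Let $s\in\mathcal S_k$ and $\epsilon>0$. Suppose that an estimator $\hat Q$ has risk $O(N^{-\rho(s)-\epsilon})$ at $f=0$, uniformly over $\mathcal G_k(M)$. Then there exists $c>0$ such that, for $N$ large enough,*
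$$\sup_{\mathcal F^s(M)\times\mathcal G_k(M)}\mathrm E|\hat Q-Q_f|\ge c\,\psi_N(s).$$

**Remark 2.** The hypothesis of (ii) holds for any estimator that is optimal, up to logarithms, at some $s'>s$. Hence, for Gaussian noise, one estimator can attain the minimax rate for all $s\in(0,r)$ if and only if $k\ge3$. The estimator $\tilde Q$ uses $k$ and $M$, but not $s$.

## 4. Applications

### 4.1. Row and column effects

**Model.** Let $d=2$ and
$$Y_{i,j}=f(U_{1,i},U_{2,j})+\xi_{1,i}+\xi_{2,j}.$$
The two effects are independent stationary Gaussian AR(1) sequences with unknown parameters. Their variances are at most a given positive constant, and their coefficients lie in $[-\alpha_0,\alpha_0]$ with $\alpha_0<1$. This is the noise of [5, Section 5.2].

**Proposition 1.** *In this model, with $n=N^2$, the minimax mean absolute error over $\mathcal F^s(M)$ is of order $n^{-1/4}$ if $s\ge1/4$, and of order $n^{-2s/(4s+1)}$ if $s<1/4$.*

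For comparison, the empirical wavelet coefficients have mean squared error $O(1/N)$ here, so [5, Theorem 1] yields $n^{-1/4}$ for $s>1$. Proposition 1 shows that this rate is optimal and that the true threshold is $s=1/4$.

### 4.2. Comparison with other designs

**Model.** Let the errors be i.i.d. Gaussian with unknown variance in $(0,M]$, so that $k=d$. We compare (1.1) with two other ways of placing $n=N^d$ points.

**Proposition 2.** *Let $s,M>0$ and let $N$ be large enough.*

*(i) With $n$ i.i.d. uniform design points, the minimax mean absolute error over $\mathcal F^s(M)$ is at least $cn^{-4s/(4s+d)}$.*

*(ii) With any crossed design having $N$ deterministic levels per axis, it is at least $cN^{-s}$.*

*Consequently, for $d=2$ and every $s<1/2$, the random crossed design has a polynomially smaller minimax risk than both.*

The bound in (i) is the familiar one, see [15] and [18], and is included to make the comparison self-contained. For $d=2$ and $s=1/4$, the random crossed design gives $n^{-3/8}$. Independent points give at best $n^{-1/3}$, and a regular grid gives at best $n^{-1/8}$.

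## 5. Proofs

Throughout, $N$ is large. The positive constants $c$ and $C$ may change from line to line and depend only on $d,k,r,s,M$. We write $U$ for the collection of all levels, $F$ for the array of values of $f$ at the design points, and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm.

### 5.1. Auxiliary results

**Lemma 1.** *The weights (3.1) satisfy $\sum_iw_i=1$ and $\mathrm E\|w\|_2^2\le C/N$. For $G\in\mathbb L_2([0,1])$,*
$$\mathrm E\Big(\hat\mu G-\int G\Big)^2\le\frac CN\Big(\sum_{j=0}^Je^{-cN2^{-j}}\|G-\Pi_jG\|_2^2+e^{-cN}\|G\|_2^2\Big).\tag{5.1}$$

**Proof.** Since $\mathcal R1=1$, the weights sum to one. The nodes of a usable interval $I$ are at least $|I|/(2r)$ apart, so their Lagrange basis is bounded by $C$ on $I$. Hence $\mathcal RG=\sum_{i\le N_0}\ell_iG(U_i)$ with $\sum_i\ell_i^2\le C$ everywhere. For $i\le N_0$,
$$w_i=\int\ell_i-\frac1{N-N_0}\sum_{i'>N_0}\ell_i(U_{i'}).$$
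Given $U_1,\dots,U_{N_0}$, this is centered with variance at most $2N^{-1}\int\ell_i^2$. The other weights equal $1/(N-N_0)$. This proves the bound on $\mathrm E\|w\|_2^2$.

The same conditioning bounds the left side of (5.1) by $2N^{-1}\mathrm E\|G-\mathcal RG\|_2^2$. Let $I$ be dyadic of length $2^{-j}$. Let $E_I$ be the event that $I$ is usable and, if $j<J$, that one of its halves is not. If $I=I(x)$ for some $x$, then $E_I$ occurs. Moreover $\mathrm P(E_I)\le Ce^{-cN2^{-j}}$, which is trivial for $j=J$.

Divide $I$ into $4r$ equal pieces, and condition on the piece, if any, that contains each level. This determines $E_I$ and the indices of the nodes, and each node is then uniform on one piece. Let $P_IG$ be the interpolating polynomial and $e=G-\Pi_jG$. Interpolation reproduces $\Pi_jG$ on $I$, so
$$\int_I(G-P_IG)^2\le2\int_Ie^2+C|I|\sum_{x\text{ node}}e(x)^2 .$$
The conditional mean of the right side is at most $C\int_Ie^2$. Multiplying by $\mathrm P(E_I)$ and summing over $I$ gives the sum in (5.1).

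Finally, $I(x)$ can fail to exist only if $[0,1]$ is not usable, which has probability at most $Ce^{-cN}$. The same conditioning, applied to $U_1$, bounds this contribution by $Ce^{-cN}\|G\|_2^2$. ∎

Put
$$\beta_s(m)=\begin{cases}(m/N^2)^{2s}&\text{if }s\le1/2,\\ N^{-2s}&\text{if }s>1/2.\end{cases}$$

**Lemma 2.** *If $f\in\mathcal F^s(M)$ with $s<r$, then $\mathrm E\big(|\langle F,H_{a,m}F\rangle|\mathbf 1_{\Omega_N}\big)\le C\beta_s(m)$.*

**Proof.** The matrices $S$ and $\mathrm{Id}/N$ have operator norm at most $C/N$. Therefore $|\langle F,H_{a,m}F\rangle|$ is at most $C$ times the average, over the $N^{d-1}$ lines of the grid parallel to axis $a$, of
$$\Gamma(G)=\frac1m\sum_{I\text{ kept}}(c_I\cdot G)^2 .$$
Here $G$ is the restriction of $f$ to the line, and $c_I\cdot G=\sum_i c_{I,i}G(U_{a,i})$. The position of each line is uniform and independent of the levels on axis $a$. It thus suffices to bound $\mathrm E\Gamma(G)$ for fixed $G$, on the event that axis $a$ has enough full cells, and to integrate over the other coordinates.

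Condition on the part $I^l$ that contains each level of axis $a$. This fixes the full cells and the groups. The points $x_0,\dots,x_r$ of all full cells are then independent and uniform on their parts, which have length $\eta=2^{-J}/(2r)\asymp1/N$.

For $t\le\eta$, a width is at most $t$ with probability at least $t/\eta$. Let $\kappa=2m_*/m\ge2$ be the size of a group, and set $h=\eta/(\kappa-1)\asymp m/N^2$. Given its own points, a cell $I$ is kept with probability at most $(1-\delta_I/\eta)^{\kappa-1}\le e^{-\delta_I/h}$. Hence the mean of $\Gamma(G)$ is at most
$$\frac1m\sum_I\mathrm E\big(e^{-\delta_I/h}(c_I\cdot G)^2\big),\tag{5.2}$$
where the sum now runs over all cells, with $x_0,\dots,x_r$ independent and uniform on their parts.

*The case $s>1/2$.* The contrast has norm one and annihilates polynomials, so
$$(c_I\cdot G)^2\le\sum_{l=0}^r(G-\Pi_JG)^2(x_l).$$
Under the weight $e^{-\delta_I/h}$, each $x_l$ has marginal density at most $2h/\eta^2\le Cm$. Thus (5.2) is at most $C\|G-\Pi_JG\|_2^2$, and (2.1) concludes.

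*The case $s\le1/2$.* We have $\sum_lL_l=1$ and $|L_l(x_0)|\le CN\delta_I$ for $l\ge2$. The coefficient vector in (3.2) has norm at least one. Therefore
$$(c_I\cdot G)^2\le C\big(G(x_0)-G(x_1)\big)^2+C(N\delta_I)^2\sum_{l\ge2}\big(G(x_l)-G(x_1)\big)^2 .$$
Let $\omega(t)=\int_0^{1-t}(G(x+t)-G(x))^2dx$. In the second term, integrating over $x_0$ produces a factor at most $C(Nh)^3$. So (5.2) is at most
$$\frac{CN^2}m\Big(\int_0^\eta e^{-t/h}\omega(t)\,dt+(Nh)^3\int_0^{2/N}\omega(t)\,dt\Big).$$
Integrate over the other coordinates and use (2.2) and $N^2/m\asymp1/h$. We obtain $C\big(h^{2s}+(Nh)^2N^{-2s}\big)$. This is at most $Ch^{2s}$, because $Nh\le C$. ∎

**Lemma 3.** *Let $f\in\mathcal F^s(M)$ with $s<r$, and let the noise belong to $\mathcal N_k(M)$. Then*
$$\mathrm E|\hat T-Q_f-\sigma^2|\le C\big(N^{-s-1/2}+N^{-k/2}\big).\tag{5.3}$$
*On $\Omega_N$ we can write $\hat V_m-\sigma^2=D_m+Z_m$, where*
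$$\mathrm E(|D_m|\mathbf 1_{\Omega_N})\le C\beta_s(m),\qquad \mathrm E(Z_m^2\mid U)\le Cv_m^2.\tag{5.4}$$
*If the noise is Gaussian, then on $\Omega_N$ and for all $x>0$,*
$$\mathrm P(|Z_m|>x\mid U)\le C\exp\big(-c\min(x^2,x)/v_m^2\big),\tag{5.5}$$
*with constants that do not depend on $s$.*

**Proof.** *Step 1: linear and quadratic forms.* Let $\Xi^A=(\xi^A_{\mathbf i_A})_{\mathbf i\in[N]^d}$, and let $H=\bigotimes_bH^{(b)}$ depend only on $U$. Then
$$\langle\Xi^A,H\Xi^{A'}\rangle=\langle\xi^A,H^{A,A'}\xi^{A'}\rangle ,$$
where $H^{A,A'}$ is again a tensor product. Its $b$-th factor is $H^{(b)}$, $H^{(b)}\mathbf 1$, $\mathbf 1^\top H^{(b)}$ or $\mathbf 1^\top H^{(b)}\mathbf 1$, according to whether $b$ lies in both sets, only in $A$, only in $A'$, or in neither.

By (2.4), the covariance matrix of each effect has operator norm at most $M$. By the Schur test, the same holds for its fourth cumulants, viewed as a matrix indexed by pairs. Expanding fourth moments into cumulants gives
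$$\mathrm{Var}\big(\langle\Xi^A,H\Xi^{A'}\rangle\mid U\big)\le C\|H^{A,A'}\|_{\mathrm F}^2.\tag{5.6}$$
The conditional mean is zero when $A\ne A'$.

The forms $\langle\Xi^A,HF\rangle$ and $\langle F,H\Xi^A\rangle$ are centered and linear in $\xi^A$. Let $|H|$ denote the entrywise absolute value. Their coefficient vectors are dominated entrywise by $M|H|^{A,\emptyset}$ and $M|H|^{\emptyset,A}$. Their conditional variances are therefore at most
$$C\big\||H|^{A,\emptyset}\big\|_2^2\quad\text{and}\quad C\big\||H|^{\emptyset,A}\big\|_2^2.\tag{5.7}$$

*Step 2: proof of (5.3).* Take $H=H_0$. It is diagonal and the weights sum to one, so the part of $\hat T$ that is quadratic in the noise has conditional mean $\sigma^2$. The bounds (5.6) and (5.7) are at most
$$C\prod_{b\in A\cup A'}\|w_b\|_2^2\quad\text{and}\quad C\prod_{b\in A}\|w_b\|_2^2\prod_{b\notin A}\|w_b\|_1^2 .$$
The axes are independent and $\|w_b\|_1^2\le N\|w_b\|_2^2$. By Lemma 1, both quantities have mean at most $CN^{-k}$.

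It remains to treat the signal. Let $\hat\mu_a$ be the rule (3.1) on axis $a$, and put $g_a=\int f^2\,dx_{a+1}\cdots dx_d$. Then
$$\langle F,H_0F\rangle-Q_f=\sum_{a=1}^d\hat\mu_1\cdots\hat\mu_{a-1}\Big(\hat\mu_ag_a-\int g_a\,dx_a\Big).$$
By (5.1), $\mathrm E(\hat\mu_bG)^2\le C\|G\|_2^2$. Apply this successively on the axes $b<a$, and then apply (5.1) and (2.1) on axis $a$. The second moment of the $a$-th term is at most
$$\frac CN\Big(\sum_{j=0}^Je^{-cN2^{-j}}2^{-2js}+e^{-cN}\Big)\le CN^{-2s-1}.$$
This proves (5.3).

*Step 3: the mean of $Z_m$.* Set $D_m=\sum_a\langle F,H_{a,m}F\rangle$. Lemma 2 gives the first part of (5.4).

Take $H=H_{a,m}$. The matrix $R_{a,m}$ is symmetric and $R_{a,m}\mathbf 1=0$, so every form involving an effect $\xi^A$ with $a\notin A$ vanishes. For $a\in A$,
$$\mathrm E\big(\langle\Xi^A,H\Xi^A\rangle\mid U\big)=\sum_{\mathbf i,\mathbf i'}H_{\mathbf i,\mathbf i'}\,\gamma_A(\mathbf i_A-\mathbf i'_A),\qquad\sum_{\mathbf i,\mathbf i'}|H_{\mathbf i,\mathbf i'}|\le r+1 .$$

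If $A$ contains some $b<a$, every nonzero entry has $|i_b-i_b'|>q$. By (2.4), the sum is then $O(N^{-k/2})$.

If $a=\min A$, every nonzero entry has $i_b=i_b'$ for $b>a$. The entries with $i_a=i_a'$ have total mass $\operatorname{tr}R_{a,m}=1$ and contribute $\gamma_A(\mathbf 0)$. The others have $|i_a-i_a'|>q$, because the points of a contrast come from different blocks. They contribute $O(N^{-k/2})$.

Summing over $a$ and $A$ gives $|\mathrm E(Z_m\mid U)|\le CN^{-k/2}\le Cv_m$.

*Step 4: the fluctuations of $Z_m$.* The contrasts are orthonormal, with at most $r+1$ nonzero entries each. Hence
$$\|R_{a,m}\|_{\mathrm F}=m^{-1/2},\qquad\|R_{a,m}\|_{\mathrm{op}}=m^{-1},\qquad\big\||R_{a,m}|\mathbf 1\big\|_2\le Cm^{-1/2}.$$
The matrices $S$ and $\mathrm{Id}/N$ are nonnegative, with total mass one and operator norm at most $C/N$. Their Frobenius norms, and the Euclidean norms of their row and column sums, are at most $CN^{-1/2}$.

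All these norms are multiplicative under tensor products. For $a\in A\cap A'$ we obtain
$$\|H^{A,A'}\|_{\mathrm F}\le Cm^{-1/2}N^{-(|A\cup A'|-1)/2}\le Cv_m,$$
$$\|H^{A,A'}\|_{\mathrm{op}}\le Cm^{-1}N^{-(|A|+|A'|-2)/2}\le Cv_m^2 .$$
Likewise, the quantities (5.7) are at most $Cv_m^2$. With Step 3, this proves (5.4).

For Gaussian noise, we use the Hanson–Wright inequality [16]. For a standard Gaussian vector $\zeta$ and a matrix $B$, it states that
$$\mathrm P\big(|\zeta^\top B\zeta-\operatorname{tr}B|>x\big)\le2\exp\big(-c\min\{x^2/\|B\|_{\mathrm F}^2,\ x/\|B\|_{\mathrm{op}}\}\big).$$
The covariance matrices have norm at most $M$, so it applies to our finitely many quadratic forms with the bounds above. The linear forms are Gaussian with variance at most $Cv_m^2$. The conditional mean, which is $O(v_m)$, is absorbed in the constants. This gives (5.5). ∎

**Lemma 4.** *Fix $\sigma_0>0$ with $2\sigma_0^2\le M$. Let $h=h_N\to0$ and $\tau=\theta h^s$, where $\theta>0$ is a small enough constant. Let the noise consist of the single effect $\xi^{[k]}$, with i.i.d. centered Gaussian entries. Let $\mathrm P_0$ be the law of the data when $f=0$ and the noise variance is $\sigma_0^2+\tau^2$.*

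*There is a prior on $f$ with the following properties, where $\mathrm P_1$ is the resulting law of the data when the noise variance is $\sigma_0^2$.*

*(a) With prior probability at least $9/10$, $f\in\mathcal F^s(M)$ and $Q_f\ge\tau^2/2$.*

*(b) The total variation distance between $\mathrm P_0$ and $\mathrm P_1$ is at most $2kN^2h$.*

*(c) If $h\le1/N$, then $\mathrm{KL}(\mathrm P_1\|\mathrm P_0)\le C\sigma_0^{-4}\theta^4h^{4s+1}N^{k+1}$.*

**Proof.** Take $\varphi\in C_c^\infty((-1,1))$ with $\sum_{l\in\mathbb Z}\varphi^2(x-l)=1$. With i.i.d. standard Gaussian variables $\zeta_{\mathbf l}$, set
$$f(\mathbf x)=\tau\sum_{\mathbf l\in\mathbb Z^k}\zeta_{\mathbf l}\prod_{a=1}^k\varphi(x_a/h-l_a).$$
Its covariance is $\tau^2\prod_{a\le k}\Phi(x_a,y_a)$, where $\Phi(x,x)=1$, $|\Phi|\le1$, and $\Phi(x,y)=0$ for $|x-y|\ge2h$.

It follows that $\mathrm EQ_f=\tau^2$ and $\mathrm{Var}(Q_f)\le2\tau^4(4h)^k$. Also $\mathrm E\|f\|_{W_2^\nu}^2\le C\tau^2h^{-2\nu}$, so (2.3) gives $\mathrm E\|f\|_{B^s_{2,\infty}}\le C\theta$. Finally, $\mathrm E\sup|f|\le C\tau\sqrt{\ln(1/h)}\to0$. The Markov and Chebyshev inequalities yield (a).

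Under both laws, $Y_{\mathbf i}$ depends only on $(i_1,\dots,i_k)$. Given $U$, these $N^k$ values are centered Gaussian. Their covariance matrices are
$$(\sigma_0^2+\tau^2)\,\mathrm{Id}\quad\text{and}\quad\sigma_0^2\,\mathrm{Id}+\tau^2\bigotimes_{a\le k}\Phi_a,\qquad\Phi_a=\big(\Phi(U_{a,i},U_{a,i'})\big)_{i,i'}.$$
They coincide unless two levels on one of the first $k$ axes are within $2h$ of each other. This has probability at most $4hk\binom N2$, which proves (b).

For $N$ large we have $\tau\le\sigma_0$, so the eigenvalues $z$ of the second matrix relative to the first are at least $1/2$. For such $z$, $z-1-\ln z\le(z-1)^2$. Averaging the Gaussian divergence over $U$ gives
$$\mathrm{KL}(\mathrm P_1\|\mathrm P_0)\le\frac{\tau^4}{2\sigma_0^4}\,\mathrm E\Big\|\bigotimes_{a\le k}\Phi_a-\mathrm{Id}\Big\|_{\mathrm F}^2\le\frac{\tau^4}{2\sigma_0^4}\big((N+4N^2h)^k-N^k\big).\tag{5.8}$$
This implies (c). ∎

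### 5.2. Proofs of the main results

**Proof of Theorem 1.**

*Upper bound.* On $\Omega_N^c$ the error is $Q_f\le M^2$. By Lemma 3,
$$\mathrm E|\hat Q_m-Q_f|\le C\big(N^{-s-1/2}+N^{-k/2}+\beta_s(m)+v_m\big).$$

If $s\ge s_k$, take $m=m_*$. Then $v_m\le CN^{-k/2}$ and $\beta_s(m)\le CN^{-2s}$, while $2s\ge\min(s+1/2,k/2)$.

If $s<s_k$, define for $1\le\Lambda\le\ln N$
$$h_\Lambda=\max\big\{N^{-2},\ (\Lambda N^{-k-1})^{1/(4s+1)}\big\}.$$
Since $s<k/4$, we have $1\le N^2h_\Lambda=o(N)$. We can thus choose $m\asymp N^2h_\Lambda$, and then
$$\beta_s(m)+v_m\sqrt\Lambda\le Ch_\Lambda^{2s}.\tag{5.9}$$
Taking $\Lambda=1$ gives the upper bound.

For the lower bound, we use the noise of Lemma 4 and treat the four terms in turn. Let $c_1>0$ be a small constant.

*Lower bound $N^{-k/2}$.* Compare the constant functions $c_1$ and $c_1(1+N^{-k/2})$, with noise variance $\sigma_0^2$. The Kullback–Leibler divergence is $c_1^2/(2\sigma_0^2)$, and the values of $Q_f$ differ by at least $2c_1^2N^{-k/2}$. Le Cam's two-point bound applies.

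*Lower bound $N^{-s-1/2}$.* Let $h=1/(2N)$, and let $\chi\in C_c^\infty((0,1))$ be nonnegative and not identically zero. Set
$$f_\varepsilon(\mathbf x)=c_1\Big(1+h^s\sum_{l=0}^{2N-1}\varepsilon_l\,\chi(x_1/h-l)\Big).\tag{5.10}$$
By (2.3), $f_\varepsilon\in\mathcal F^s(M)$ whenever all $|\varepsilon_l|\le1$. Draw the $\varepsilon_l$ as independent symmetric signs. Then $Q_{f_\varepsilon}$ equals a constant plus $2c_1^2h^{s+1}(\int\chi)\sum_l\varepsilon_l$.

At least $N$ of the intervals $(lh,(l+1)h)$ contain no level of the first axis. Given the data and the other signs, the signs of these intervals are still independent and symmetric. Their sum $\Sigma$ satisfies $\mathrm E|z-\Sigma|\ge\mathrm E|\Sigma|\ge c\sqrt N$ for every real $z$. Every estimator therefore has Bayes risk at least $cN^{-s-1/2}$.

*The two remaining lower bounds.* Let $\mathcal R_N$ be the maximal risk of an estimator $\hat Q$, and let $\mathcal R_N^0\le\mathcal R_N$ be its risk under $\mathrm P_0$. For the event $E=\{\hat Q>\tau^2/4\}$, Markov's inequality and Lemma 4(a) give
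$$\mathrm P_0(E)\le\frac{4\mathcal R_N^0}{\tau^2},\qquad\mathrm P_1(E^c)\le\frac1{10}+\frac{4\mathcal R_N}{\tau^2}.\tag{5.11}$$
If the total variation distance is at most $1/10$, then $\mathrm P_0(E)+\mathrm P_1(E^c)\ge9/10$, and so $\mathcal R_N\ge\tau^2/10$.

By Lemma 4(b), this applies with $h=1/(20kN^2)$, and gives $\mathcal R_N\ge cN^{-4s}$.

If $s<k/4$, it also applies with $h=N^{-(k+1)/(4s+1)}$ and $\theta$ small, by Lemma 4(c) and Pinsker's inequality. This gives $\mathcal R_N\ge cN^{-2s(k+1)/(4s+1)}$. If $s\ge k/4$, that term is at most $N^{-k/2}$ and has already been obtained. ∎

**Proof of Theorem 2.**

*(i)* Work on $\Omega_N$ and write $e_m=\hat V_m-\sigma^2$. Projection onto $[\hat V_m-t_m,\hat V_m+t_m]$ is 1-Lipschitz and moves $\sigma^2$ by $(|e_m|-t_m)_+$. Hence
$$|\tilde V_m-\sigma^2|\le|\tilde V_{2m}-\sigma^2|+(|e_m|-t_m)_+ .$$
Also $|\tilde V_m-\sigma^2|\le|e_m|+t_m$ for every $m$. For any admissible $m_0$, it follows that
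$$|\tilde V_1-\sigma^2|\le|e_{m_0}|+t_{m_0}+\sum_{m<m_0}\big(|D_m|+(|Z_m|-t_m)_+\big),$$
where $m$ runs over powers of two.

Integrating (5.5) and using $v_m\le1$, we get for $K$ large enough
$$\mathrm E\big((|Z_m|-t_m)_+\mid U\big)\le Cv_me^{-\lambda_m}\le Cv_m\,m/m_* .$$
These terms sum to at most $Cv_{m_*}\le CN^{-k/2}$. The sum of $\beta_s(m)$ over $m\le m_0$ is at most $C\beta_s(m_0)$ if $s\le1/2$. If $s>1/2$, it is at most $CN^{-2s}\ln N\le CN^{-s-1/2}$. With Lemma 3,
$$\mathrm E|\tilde Q-Q_f|\le C\big(N^{-s-1/2}+N^{-k/2}+\beta_s(m_0)+t_{m_0}\big).$$

If $s\ge s_k$, take $m_0=m_*$. Then $t_{m_0}\le CN^{-k/2}$, and the risk is at most $CN^{-\rho(s)}$ as in Theorem 1.

If $s<s_k$, apply (5.9) with $\Lambda=\ln N$. Since $\lambda_{m_0}\le\ln N$, the risk is at most
$$C\Big(N^{-s-1/2}+N^{-k/2}+N^{-4s}+\big(N^{-k-1}\ln N\big)^{2s/(4s+1)}\Big).$$
The logarithm matters only when $2s(k+1)/(4s+1)=\rho(s)$. For $s<s_k$, this equality is equivalent to
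$$s\ge\frac{k-1}8\qquad\text{and}\qquad8s^2-(4k-2)s+1\ge0 .$$
For $k=1$ both conditions always hold. For $k=2$ the polynomial is $(4s-1)(2s-1)$, and the conditions give $s\in[1/8,1/4]$. For $k\ge3$ the first condition forces $s\in[1/4,1/2)$, where the polynomial is negative. So the equality holds exactly on $\mathcal S_k$.

*(ii)* Apply Lemma 4 with $h=(N^{-k-1}\ln N)^{1/(4s+1)}$, which is at most $1/N$ because $s<k/4$. Then $\tau^2=\theta^2\psi_N(s)$ and $\mathrm{KL}(\mathrm P_1\|\mathrm P_0)\le C\theta^4\ln N$. By (5.11) and the hypothesis, $\mathrm P_0(E)=O(N^{-\epsilon})$. The data processing inequality gives
$$\mathrm P_1(E)\,\ln\frac1{\mathrm P_0(E)}\le\mathrm{KL}(\mathrm P_1\|\mathrm P_0)+\ln2 .$$
For $\theta$ small in terms of $\epsilon$, and $N$ large, we deduce that $\mathrm P_1(E)\le1/2$. Then (5.11) yields $\mathcal R_N\ge\tau^2/10$. ∎

**Proof of Proposition 1.** The noise laws belong to $\mathcal N_1(M')$ for some $M'$, so the upper bound of Theorem 1 applies with $k=1$. The lower bounds use only an i.i.d. Gaussian row effect with variance in $[\sigma_0^2,2\sigma_0^2]$. This belongs to the model when $\sigma_0$ is small. It remains to substitute $N=n^{1/2}$. ∎

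**Proof of Proposition 2.** For (i), use the prior of Lemma 4 with $k=d$. With i.i.d. design points, the expected squared Frobenius norm in (5.8) is at most $n^2(4h)^d$. Take $h=n^{-2/(4s+d)}$ and $\theta$ small, and conclude by Pinsker's inequality and (5.11).

For (ii), take $\varepsilon_l=1$ in (5.10) on the intervals that contain no level of the first axis, and $\varepsilon_l=0$ elsewhere. This function agrees with the constant $c_1$ at every design point, while the two values of $Q_f$ differ by at least $cN^{-s}$.

Finally, let $d=k=2$ and $s<1/2$. In powers of $N$, the exponents in (i) and (ii) are $4s/(2s+1)$ and $s$, and the first is the larger. Each of $4s$, $6s/(4s+1)$, $s+1/2$ and $1$ is strictly greater than $4s/(2s+1)$. For $s+1/2$, this amounts to $(2s-1)^2>0$. Theorem 1 gives the last assertion. ∎
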